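# A short proof of the ancestor criterion for linear non-Gaussian acyclic models with latent confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repetitive causal discovery (RCD), due to Maeda and Shimizu, rests on an ancestor criterion: a minimal set of regressors that leaves an independent residual consists of ancestors of the response. This paper proves the criterion by evaluating the regression equation at a single point. The proof has no case analysis of causal structures and does not expand the residual. It also shows that the regression coefficients are causal effects. The original statement has two readings. The one used in the original proof is established for all parameter values. The other is shown to be false in general and true for almost all parameter values.

**Keywords:** Causal discovery, Latent confounders, Non-Gaussianity, Intervention

## 1. Introduction

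Regression coefficients computed from observational data need not have a causal meaning, particularly when some common causes are unobserved. In linear non-Gaussian models, independence between a residual and its regressors can certify such a meaning. It is therefore useful to have a transparent account of what this independence proves.

Several methods use such certificates. Entner, Hoyer and Spirtes [2] test whether an adjusted estimate of one causal effect is consistent. ParceLiNGAM [3] recognizes an unconfounded sink by regressing it on all other variables. Dai, Spirtes and Zhang [4] translate independence of linear forms into linear equations for the mixing matrix. For bow-free models with generic parameters, Wang and Drton [5] show that their independence certificate forces the fitted coefficients to be sums of path weights. The conclusion of Lemma 1 below is closest to [2] and [5].

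RCD [1] first removes the known common ancestors of a set of variables, and then regresses one member of the set on the others. Its main result, Lemma 3 of [1], says that the regressors are ancestors if the residual is independent of them and no smaller set has this property. Maeda and Shimizu treat pairs by examining four causal structures. For larger sets they expand the residual and track the external effect of a supposed non-ancestor.

This paper replaces both arguments by one substitution. Our contributions are the following.

- We give a short proof of the ancestor criterion that treats pairs and larger sets together. Its only outside input is the Darmois–Skitovitch theorem, which [1] also quotes.
- The proof identifies each regression coefficient, without minimality or faithfulness.
- We settle a point that [1] passes over, namely that the known common ancestors can change when the set is made smaller.

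## 2. Problem definition

### 2.1. Data generation process

The observed variables $X=\{x_1,\dots,x_p\}$ satisfy

$$x_i=\sum_j b_{ij}x_j+\sum_k\lambda_{ik}f_k+e_i. \tag{1}$$

We call the latent confounders $f_k$ and the external effects $e_i$ *sources*. They are mutually independent and non-Gaussian, with mean zero and finite positive variance. The graph $G$ has the sources and the observed variables as vertices, and an arrow for each nonzero term on the right of (1). It is acyclic. A vertex does not count as its own ancestor or descendant.

Every linear combination of observed variables is a unique linear form in the sources. We say that it *contains* the sources whose coefficients are nonzero. By acyclicity, $x_k$ contains $e_k$, and no observed ancestor of $x_k$ does. By uniqueness, a linear identity between such variables remains valid when the sources are replaced by arbitrary real numbers.

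We write $r(x\mid Z)$ for the population least squares residual of $x$ on $Z$.

### 2.2. Research goals

For each $j$, let $M_j$ be any set of observed ancestors of $x_j$. Fix $x_i\in U\subseteq X$ with $|U|\ge2$, and put

$$W=U\setminus\{x_i\},\qquad H=H_U=\bigcap_{x_k\in U}M_k,\qquad y_k=r(x_k\mid H)\quad(x_k\in U).$$

Regressing $y_i$ on the other $y_k$ gives the residual

$$s=y_i-\sum_{x_k\in W}\beta_ky_k. \tag{2}$$

**Definition 1.** The set $U$ *passes* if $s$ is independent of $y_k$ for each $x_k\in W$. A passing set is *minimal* if no $V$ with $\{x_i\}\subsetneq V\subsetneq U$ passes and, when $U=\{x_i,x_j\}$, the variables $y_i$ and $y_j$ are correlated.

Passing is the condition $f(x_i,U,M)=1$ of [1]. The definition makes two necessary conventions explicit. The singleton $\{x_i\}$ is excluded because it would pass vacuously. The correlation condition, which Algorithm 1 of [1] checks, excludes a pair of independent variables.

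Our goal is to prove that, if $U$ is minimal, every member of $W$ is an ancestor of $x_i$.

A subset $V$ can be tested in two ways. With *fixed adjustment*, we keep the variables $y_k$ computed for $U$. This is what the proof in [1] does. With *recomputed adjustment*, we form them again from $H_V$, as a literal reading of $f(x_i,V,M)$ requires. Sections 3.2 and 3.3 treat the two readings in turn.

## 3. Proposed proof

### 3.1. The framework

If $U$ passes, then $s$ does not depend on the external effects of the regressors. Those external effects can steer the regressors to any values we like. Hence (2) predicts the outcome of an intervention on $W$, in the sense of Pearl [6], and its coefficients must be causal effects.

### 3.2. Finding ancestors of each variable

We use the following classical theorem.

**Theorem 1** (Darmois [7], Skitovitch [8]). *Let $\sigma_1,\dots,\sigma_q$ be independent random variables. If $\sum_m a_m\sigma_m$ and $\sum_m c_m\sigma_m$ are independent, then every $\sigma_m$ with $a_mc_m\ne0$ is Gaussian.*

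Thus two linear forms in our sources are independent exactly when they contain no common source.

For $x_j\in W$, replace the equations of the members of $W$ by

$$x_j=1,\qquad x_k=0\quad(x_k\in W\setminus\{x_j\}), \tag{3}$$

and set all sources to zero. Only $x_j$ and its descendants can then be nonzero. Let $\tau_j$ be the resulting value of $x_i$. It is the causal effect of $x_j$ on $x_i$ with the rest of $W$ held fixed, and it is zero unless $x_j$ is an ancestor of $x_i$.

**Lemma 1.** *If $U$ passes, then $\beta_j=\tau_j$ for every $x_j\in W$.*

*Proof.* For $x_k\in W$, the variable $y_k$ contains $e_k$, because $H$ consists of ancestors of $x_k$. By Theorem 1, $s$ contains none of these $e_k$.

Set all other sources to zero in (1), and choose the values of these $e_k$, in causal order, so that (3) holds. Then $s=0$ and $x_i=\tau_j$. The members of $H$ are ancestors of $x_j$, so they are zero, and $y_k=x_k$ throughout $U$. Equation (2) now reads $0=\tau_j-\beta_j$. ∎

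**Theorem 2** (ancestor criterion). *If $U$ is minimal with fixed adjustment, then every member of $W$ is an ancestor of $x_i$.*

*Proof.* No $\beta_j$ is zero. For a pair, this is the correlation condition. For a larger set, $\beta_j=0$ would make $U\setminus\{x_j\}$ pass with the same residual $s$. By Lemma 1, no $\tau_j$ is zero. ∎

This completes the proof of the main result. The rest of Section 3 is not needed for it.

### 3.3. Recomputing the common ancestors

With recomputed adjustment the criterion can fail when paths cancel, as Example 1 below shows. Some assumption against cancellation is therefore necessary.

**Definition 2.** The model is *faithful* if, for every observed $x$, every other vertex $v$ of $G$, and every $Z\subseteq X\setminus\{x,v\}$, the covariance of $v$ and $r(x\mid Z)$ vanishes exactly when $Z$ d-separates $v$ and $x$.

For a fixed graph, almost all coefficients and source variances give a faithful model. Indeed, in a linear acyclic model with independent errors, a partial covariance vanishes for all parameter values exactly when the corresponding d-separation holds [9]. Otherwise it is a nonzero rational function, whose zeros form a null set. To apply this result with $e_k$ as a vertex, write $e_k=c_ke_k'+e_k''$ at the level of second moments, with $e_k'$ as the vertex and $e_k''$ as the error of $x_k$. This only multiplies the covariances with $e_k$ by a nonzero factor.

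The next lemma is a known monotonicity property of d-separation (see [10, 11]), expressed in terms of residuals.

**Lemma 2.** *In a faithful model, let $Z\subseteq Z'$ be sets of observed ancestors of $x$. Then every source contained in $r(x\mid Z')$ is contained in $r(x\mid Z)$.*

*Proof.* A source $\sigma$ is absent from $r(x\mid Z)$ exactly when the two are uncorrelated, that is, when $Z$ d-separates $\sigma$ and $x$. By the moralization criterion [10], this holds exactly when $Z$ separates them in the moral graph of $\{\sigma,x\}\cup Z$ and its ancestors. That undirected graph is the same for $Z$ and $Z'$. If $Z$ separates the two vertices in it, so does $Z'$. ∎

**Theorem 3.** *In a faithful model, Theorem 2 also holds with recomputed adjustment.*

*Proof.* For pairs the two readings agree, so let $|U|\ge3$. Let $A$ be the set of ancestors of $x_i$ in $W$, and suppose that $x_j\in W\setminus A$. We show that $V=U\setminus\{x_j\}$ passes.

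The residual $s$ is orthogonal to $H\cup W$, and Lemma 1 puts $x_i-s$ in the span of $H\cup A$. Hence $s=r(x_i\mid H\cup A)$. Since $H_V\supseteq H$ consists of common ancestors of $V$, Lemma 2 applies to

$$s'=r(x_i\mid H_V\cup A),\qquad y_k'=r(x_k\mid H_V)\quad(x_k\in V).$$

For $x_k\in V\setminus\{x_i\}$, the variables $s$ and $y_k$ have no common source, so neither do $s'$ and $y_k'$. Thus $s'$ is independent of each such $y_k'$. Also, $y_i'-s'$ is a linear combination of the $y_k'$ with $x_k\in A$. Therefore $s'$ is the residual in the test of $V$, and $V$ passes, contrary to minimality. ∎

### 3.4. Pairs, parents and latent confounders

For completeness we derive the companion lemmas of [1].

Lemmas 1 and 2 of [1] concern $U=\{x_i,x_j\}$ and have four parts. Part (2) is Theorem 2 for pairs. Part (4), that a correlated pair cannot pass in both directions, follows by acyclicity. Part (1) says that neither variable causes the other when $y_i$ and $y_j$ are uncorrelated. It needs faithfulness, and then holds because a directed path between the two avoids $H$. Part (3) is the following lemma.

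**Lemma 3.** *If a pair passes in neither direction, then $H$ satisfies the back-door criterion for neither order, and the pair has a common ancestor, observed or latent, outside $H$.*

*Proof.* Suppose that the criterion holds for $(x_j,x_i)$. That is, $H$ d-separates the two after the arrows out of $x_j$ are deleted. The deletion preserves $x_j$ and $H$, and turns $x_i$ into $x_i-\tau_jx_j$. A source common to $y_j$ and $y_i-\tau_jy_j$ would be d-connected to both variables given $H$. Having no parents, it would d-connect them. So these two forms are independent and the pair passes, a contradiction.

Now name the variables so that $x_i$ is not an ancestor of $x_j$. Follow an open back-door path from $x_j$ to its first fork. This fork lies outside $H$ and is an ancestor of $x_j$. It leads either to $x_i$ or to an open collider, and an open collider leads through $H$ to $x_i$. ∎

The computations in Lemmas 4 and 5 of [1] take regression to remove exactly the structural terms in (1). Example 2 shows that these lemmas need a further hypothesis. Put $\varepsilon_i=\sum_k\lambda_{ik}f_k+e_i$, and let $P_i$ be the set of observed parents of $x_i$. The orthogonality assumed below holds whenever a variable shares no latent confounder with its ancestors.

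**Lemma 4.** *(a) Suppose that $P_i\subseteq M_i$ and that $\varepsilon_i$ is uncorrelated with $M_i$. Let $x_j\in M_i$ and $Z=M_i\setminus\{x_j\}$. Then $r(x_i\mid Z)$ and $r(x_j\mid M_i\cap M_j)$ are correlated exactly when $x_j\in P_i$.*

*(b) Let $i\neq j$, and suppose that $\varepsilon_i$ is uncorrelated with $P_i$ and $\varepsilon_j$ with $P_j$. If $r(x_i\mid P_i)$ and $r(x_j\mid P_j)$ are correlated, then $x_i$ and $x_j$ share a latent confounder.*

*Proof.* (a) We have $r(x_i\mid Z)=b_{ij}\,r(x_j\mid Z)+\varepsilon_i$, which is orthogonal to $M_i\cap M_j\subseteq Z$. The covariance in question is therefore its covariance with $x_j$, namely $b_{ij}\operatorname{var}r(x_j\mid Z)$. This variance is positive because the observed variables are linearly independent.

(b) The residuals are $\varepsilon_i$ and $\varepsilon_j$, with covariance $\sum_k\lambda_{ik}\lambda_{jk}\operatorname{var}f_k$. ∎

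## 4. Evaluation

### 4.1. Comparison with the original proof

Section 3.2 shares two things with [1]: the use of Theorem 1, and the removal of a regressor whose coefficient is zero. The substitution (3) replaces everything between them, including the separate analysis of pairs.

The substitution also avoids a gap. The proof in [1] asserts that, for a non-ancestor $x_j$, the source $e_j$ enters (2) only through $y_j$. This overlooks descendants of $x_j$ in $W$. The gap can be repaired by adding an extremal choice of $x_j$. Lemma 1 needs no such choice, because (3) holds those descendants at zero. It also gives more: in any passing set, minimal or not, every regressor with a nonzero coefficient is an ancestor.

No proof can avoid the analytic content of Theorem 1 for such sources. Suppose that independent forms $L$ and $L'$ contained a common source, and scale its coefficients to $1$ and $-1$. Call it $e_1$, regard the other sources as latent, and put $x_1=L$ and $x_2=L+L'+e_2$ with a new source $e_2$. This correlated pair would pass with residual $L'+e_2$, although neither variable is an ancestor of the other.

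### 4.2. Necessity of the additional hypotheses

In both examples the sources have variance one, and each $M_j$ is the full set of observed ancestors.

**Example 1** (Theorem 3 fails without faithfulness). Let

$$
\begin{aligned}
x_1&=f_1+f_2+e_1, & x_2&=x_1+e_2, & x_3&=x_2-x_1+f_1+e_3,\\
x_4&=f_1+e_4, & x_5&=x_3+f_2+e_5.
\end{aligned}
$$

Take the response $x_5$ and $U=\{x_3,x_4,x_5\}$. Then $H_U=\emptyset$ and $x_3=f_1+e_2+e_3$, so $U$ passes with $s=f_2+e_5$. Both smaller sets fail by Lemma 1:

- For $\{x_4,x_5\}$, we have $\beta_4=1/2$ and $\tau_4=0$.
- For $\{x_3,x_5\}$, the recomputed adjustment set is $\{x_1,x_2\}$. Then $y_3=f_1+e_3-x_1/3$ and $\operatorname{cov}(y_3,y_5-y_3)=-1/3$, so $\beta_3\ne1=\tau_3$.

Thus $U$ is minimal with recomputed adjustment, but $x_4$ is not an ancestor of $x_5$.

**Example 2** (Lemma 4 fails without orthogonality). Keep $x_1$ and $x_2$, and let $x_3=x_2+f_1+e_3$ and $x_4=f_2+e_4$. Then $r(x_3\mid x_2)=f_1+e_3-x_2/4$. Its covariance with $x_1$ is $1/4$, although $x_1$ is not a parent of $x_3$. Its covariance with $x_4$ is $-1/4$, although $\lambda_{3k}\lambda_{4k}=0$ for every $k$.

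## 5. Conclusion

The ancestor criterion of RCD follows from evaluating the regression equation at the point that represents a unit intervention. With fixed adjustment it holds for every parameter value. With recomputed adjustment it holds under faithfulness and can fail otherwise.

These results concern what a population test certifies. They do not assert that RCD finds every causal relation, and Wang and Drton [5] give a graph that it cannot identify.
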